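# Counting Short Explanations with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean classifier is $k$-AXp-interpretable when every decision it takes is forced by the values of at most $k$ features. Cooper, Bousdira and Carbonnel proved that such a classifier has a $k$-DNF with at most $k^k$ terms. Their proof, like the classical search-tree argument for the same bound, builds terms one literal at a time. In this paper, we give a proof with no induction, no partial terms and no restricted formulas. Random weights on the literals single out at most one short prime implicant, and each one is singled out with probability at least $k^{-k}$. The same calculation identifies the classifiers that attain the bound.

## 1 Introduction

A short explanation lets a user check one decision of a classifier. A short list of explanations covering all decisions lets the user check the classifier itself. The main theorem of Cooper, Bousdira and Carbonnel [2, Theorem 1] connects the two: if every decision has an abductive explanation of size at most $k$, then the classifier is a disjunction of at most $k^k$ terms of size at most $k$, however many features there are.

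The combinatorial content is a classical bound on the number of small minimal transversals of a hypergraph. The proof in [2] is an iterated pigeonhole argument of the kind used by Erdős and Lovász [4]. The same iteration underlies the flower lemma of Håstad, Jukna and Pudlák [7], from which the bound on minterms is derived in [8]. The simplest earlier proof we know uses a bounded search tree; see [6], [3] and [9, Section 9.3]. It can also be phrased as an induction on restrictions, a weighted instance of which appears in [5, Section 4]. All these proofs repeatedly extend a partial term by a literal from a clause that it has not yet met.

In this paper, we replace that recursion by one family of disjoint events. The plan comes from Lubell's proof of Sperner's theorem [11] and Katona's proof of Bollobás's set-pair inequality [10]. Asking that a literal come last in its critical clause is an idea of Paturi, Pudlák and Zane [13], and generating the order by uniform real numbers follows [12]. Our contribution is to impose this condition on all the literals of a prime implicant at once. The resulting events are disjoint and give exactly the sharp bound. We are not aware of an earlier proof along these lines.

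Section 2 translates explanations into terms and clauses. Section 3 proves the theorem, using no outside result. Section 4 reads off the case of equality, and Section 5 compares the proof with its predecessors.

## 2 Preliminaries

A *classifier* is a function $\kappa:\{0,1\}^n\to\{0,1\}$. An input $v$ is *positive* if $\kappa(v)=1$ and *negative* otherwise.

**Definition 1** ([2]). An *abductive explanation* (AXp) of an input $v$ is an inclusion-minimal set $A$ of features such that every input agreeing with $v$ on $A$ has class $\kappa(v)$. The classifier is *$k$-AXp-interpretable* if every input has an AXp with at most $k$ features.

A set of literals with no complementary pair is a *term* when read as a conjunction and a *clause* when read as a disjunction. Empty conjunctions are true and empty disjunctions are false. A *$k$-DNF* is a disjunction of terms of size at most $k$. An *implicant* of $\kappa$ is a term satisfied only by positive inputs. It is *prime* if no proper subset is an implicant.

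Let $\mathcal P$ be the set of prime implicants of $\kappa$ of size at most $k$. Let $\mathcal C$ be the set of clauses of size at most $k$ that hold on all positive inputs. The next lemma unpacks the definitions; part (c) is the familiar private-edge property of minimal transversals [1].

**Lemma 1.** *If $\kappa$ is $k$-AXp-interpretable, then:*

*(a) $\kappa$ is the disjunction of the terms in $\mathcal P$;*

*(b) every implicant shares a literal with every clause in $\mathcal C$;*

*(c) whenever $\ell\in P\in\mathcal P$, some clause in $\mathcal C$ meets $P$ exactly in $\ell$.*

*Proof.* (a) Take a positive input and an AXp of it of size at most $k$. The literals that the input satisfies on these features form a member of $\mathcal P$.

(b) If a term and a clause share no literal, some input satisfies the term and falsifies the clause. This cannot happen for an implicant and a member of $\mathcal C$.

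(c) As $P$ is prime, some negative input $v$ satisfies $P\setminus\{\ell\}$. Take an AXp of $v$ of size at most $k$. The literals that $v$ falsifies on these features form a clause in $\mathcal C$. This clause avoids $P\setminus\{\ell\}$, so it contains $\ell$ by (b). ∎

For each $\ell\in P\in\mathcal P$, fix a clause $C(P,\ell)$ as in (c), and call it the *private clause* of $\ell$ in $P$.

## 3 Random weights single out one explanation

In this section, we prove the theorem of [2]. If $k=0$ then $\kappa$ is constant and $0^0=1$ term suffices, so we assume $k\ge1$.

**Theorem 1.** *If $\kappa$ is $k$-AXp-interpretable, then $|\mathcal P|\le k^k$. In particular, $\kappa$ has a $k$-DNF with at most $k^k$ terms.*

*Proof.* Give the $2n$ literals independent weights $w(\ell)$, uniform in $[0,1]$. Say that $P\in\mathcal P$ *wins* if every $\ell\in P$ is strictly the heaviest literal of its private clause $C(P,\ell)$.

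*At most one term wins.* Suppose that distinct terms $P$ and $P'$ both win. Let $\ell$ be a lightest literal belonging to just one of them, say to $P$. By Lemma 1(b), $P'$ contains a literal $y$ of $C(P,\ell)$. Since $y\ne\ell$, the literal $y$ lies outside $P$ and is lighter than $\ell$. This contradicts the choice of $\ell$.

*Each term wins with probability at least $k^{-k}$.* Condition on the weights of the literals in $P$. Then $P$ wins exactly when each $y\notin P$ is lighter than all the $\ell\in P$ whose private clause contains $y$. These conditions are independent for different $y$. A minimum of numbers in $[0,1]$ is at least their product, so the conditional probability is

$$
\prod_{y\notin P}\ \min_{\ell\in P:\ y\in C(P,\ell)} w(\ell)\ \ \ge\ \ \prod_{\ell\in P} w(\ell)^{|C(P,\ell)|-1}, \tag{1}
$$

where an empty minimum is $1$. The right-hand side has mean $\prod_{\ell\in P}1/|C(P,\ell)|\ge k^{-k}$.

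Hence $|\mathcal P|\cdot k^{-k}\le1$, and Lemma 1(a) gives the required DNF. ∎

**Example 1.** Let $\kappa$ be the majority of $a,b,c$, with $k=2$. The private clauses for the term $a\wedge b$ are $a\vee c$ and $b\vee c$. This term therefore wins exactly when $c$ is the lightest of $a,b,c$. The three prime implicants win on disjoint events, each of probability $1/3\ge 2^{-2}$.

The bound on the total number of explanations [2, Corollary 1] follows at once.

**Corollary 1.** *Over all inputs of a $k$-AXp-interpretable classifier, at most $2k^k$ sets occur as AXps of size at most $k$.*

*Proof.* Each such set is the set of features of a prime implicant of $\kappa$ or $\overline\kappa$ of size at most $k$. Apply Theorem 1 to both functions. ∎

## 4 Classifiers that need $k^k$ terms

Cooper, Bousdira and Carbonnel show that the bound is attained by a conjunction of $k$ clauses of size $k$ on disjoint sets of variables. Inequality (1) shows that there is no other example.

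**Proposition 1.** *Let $k\ge2$. A $k$-AXp-interpretable classifier has no DNF with fewer than $k^k$ terms if and only if it is a conjunction of $k$ clauses of size $k$ on $k^2$ distinct variables.*

*Proof.* Suppose that $\kappa$ is such a conjunction. For each of the $k^k$ selections of one literal per clause, take an input that satisfies the selected literals and no other literal of the clauses. All these inputs are positive. By Lemma 1(b), an implicant satisfied by one of them contains the whole selection, so it is satisfied by none of the others. Thus $k^k$ terms are needed.

Conversely, suppose that $k^k$ terms are needed. Then $|\mathcal P|=k^k$, so every term wins with probability exactly $k^{-k}$. Fix $P\in\mathcal P$. We must have $\prod_{\ell\in P}|C(P,\ell)|=k^k$, so $P$ has $k$ private clauses, each of size $k$. They are pairwise disjoint, since a shared literal would make (1) strict almost surely.

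Every member of $\mathcal P$ meets these $k$ clauses and has at most $k$ literals, so it is a selection of one literal from each. There are only $k^k$ selections, so all of them belong to $\mathcal P$. By Lemma 1(a) and distributivity, $\kappa$ is the conjunction of the $k$ clauses. No selection and no clause contains a complementary pair, so the $k^2$ variables are distinct. ∎

## 5 Comparison with earlier proofs

The proof in [2] maintains, by induction on $j$, a set of $j$ literals contained in a $k^{-j}$ fraction of the terms, unless the number of terms is already small. Its inductive step splits into two cases and passes to restrictions of the DNFs of $\kappa$ and $\overline\kappa$. The proof in Section 3 is considerably shorter and needs none of these devices.

The search tree is the closer competitor. Its root is the empty term. At a node $Q$ that has fewer than $k$ literals and is not an implicant, one chooses a clause of $\mathcal C$ disjoint from $Q$ and branches on which of its literals to add, discarding inconsistent extensions. One then bounds the number of leaves by $k^k$ and shows, by descending the tree, that every member of $\mathcal P$ is a leaf.

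In that argument each clause depends on the literals chosen before it, and the terms are reached through a recursively built family of partial terms. In ours, each event is defined from one complete term and its own private clauses, with no coordination between the choices made for different terms. What remains to be checked is a comparison of two terms and inequality (1).

The simplification we claim over the search tree is this removal of the recursion. We do not claim a saving in length over it: told tersely, the search tree takes no more lines, and it uses no probability.

## 6 Conclusion and future work

The bound $k^k$ holds because at most $k^k$ disjoint events can each have probability at least $k^{-k}$. The base comes from the explanations of negative decisions, through $\int_0^1u^{k-1}\,du=1/k$. The exponent comes from the explanations of positive decisions.

Inequality (1) has slack whenever private clauses overlap. It would be interesting to turn this slack into a stability theorem describing the classifiers that need nearly $k^k$ terms.

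## References

[1] C. Berge. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, 1989.

[2] M. C. Cooper, I. Bousdira and C. Carbonnel. Interpretable DNFs. arXiv:2505.21212, 2025.

[3] P. Damaschke. Parameterized enumeration, transversals, and imperfect phylogeny reconstruction. *Theoretical Computer Science*, 351(3):337–350, 2006.

[4] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland, 1975.

[5] M. Gurumukhani, D. Kleber, R. Paturi, C. Rosin, M. Saks and N. Talebanfard. The exact complexity of majority in depth-three circuits with bottom fan-in three. arXiv:2601.04072, 2026.

[6] A. Gyárfás. Partition covers and blocking sets in hypergraphs (in Hungarian). *MTA SZTAKI Tanulmányok*, 71, 1977.

[7] J. Håstad, S. Jukna and P. Pudlák. Top-down lower bounds for depth-three circuits. *Computational Complexity*, 5:99–112, 1995.

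[8] S. Jukna. *Extremal Combinatorics*, 2nd edition. Springer, 2011.

[9] S. Jukna. *Boolean Function Complexity: Advances and Frontiers*. Springer, 2012.

[10] G. O. H. Katona. Solution of a problem of A. Ehrenfeucht and J. Mycielski. *Journal of Combinatorial Theory, Series A*, 17:265–266, 1974.

[11] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

[12] R. Paturi, P. Pudlák, M. E. Saks and F. Zane. An improved exponential-time algorithm for $k$-SAT. *Journal of the ACM*, 52(3):337–364, 2005.

[13] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. In *FOCS*, pages 566–574, 1997.
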